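# A sharp dimension threshold for quasi-maximum likelihood estimation of multivariate asymmetric power GARCH models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Gaussian quasi-maximum likelihood estimator of the asymmetric power GARCH model with constant conditional correlations, when the number $d$ of series grows with the sample size $n$. The returns are stationary, with uniformly bounded moments of some order above two, and their power transforms have tails of order at most $u^{-\kappa}$, $\kappa>1$. We impose dimension-free bounds on the parameter space, but no sparsity and no penalty. The fitted and forecast covariance matrices are then consistent, in Stein loss per series, whenever $d=o(n^\kappa)$. For independent series with nondegenerate squared innovations and tails of exactly this order, the condition is also necessary for the fitted matrices. Estimating the powers lowers the exponent by an explicit factor. Far above the threshold, for independent Gaussian GARCH(1,1) series, the estimator interpolates the squared returns down to the lower bound on the intercept. Capping the regressors restores consistency for $\log d=o(\sqrt n)$.

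## 1. Introduction

Multivariate GARCH models describe how volatility passes from one asset to another. One of the simplest is the constant conditional correlation (CCC) model of Bollerslev (1990), in the extended form of Jeantheau (1998). Francq and Zakoïan (2012) added leverage effects, and Boubacar Maïnassara, Kadmiri and Saussereau (2022a) gave each component its own power. Taking powers, positive parts and negative parts of vectors componentwise, their CCC-APGARCH$(p_0,q_0)$ model reads

$$
\left\{\begin{aligned}
&\varepsilon_t=D_{0t}\eta_t,\qquad H_{0t}=D_{0t}R_0D_{0t},\qquad D_{0t}=\operatorname{diag}(h_{0t}^{1/2}),\qquad v_{0t}=h_{0t}^{\delta_0/2},\\
&v_{0t}=\omega_0+\sum_{k=1}^{q_0}\left\{A_{0k}^+(\varepsilon_{t-k}^+)^{\delta_0}+A_{0k}^-(\varepsilon_{t-k}^-)^{\delta_0}\right\}+\sum_{k=1}^{p_0}B_{0k}v_{0,t-k}.
\end{aligned}\right.\tag{1.1}
$$

The $\eta_t\in\mathbb R^d$ are independent and identically distributed (iid) and centred, and their covariance is the correlation matrix $R_0$. The vectors $\omega_0,\delta_0$ are positive and the $d\times d$ matrices $A_{0k}^\pm,B_{0k}$ are nonnegative.

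For fixed $d$, these papers provide the theory of the quasi-maximum likelihood estimator (QMLE). Boubacar Maïnassara, Kadmiri and Saussereau (2022b) derive a portmanteau test for the orders. They motivate it by the rapid growth of the number of parameters, and they point to high-dimensional constrained optimization as an obstacle to using the model. This raises a basic question: how many series can the QMLE handle with $n$ observations? Each equation has at least $2q_0d$ coefficients, so a parameter count suggests that $d$ must be small relative to $n$.

Work on large systems has usually changed the model or the estimator. Francq and Zakoïan (2016) estimate equation by equation, with asymptotics for fixed $d$. Pakel et al. (2021) and Ding and Zheng (2022) treat dynamics governed by a few parameters, and Barigozzi and D'Innocenzo (2026) use factors. Poignard and Fermanian (2021) use penalization. Chen, Lin and Zhu (2025) obtain high-dimensional error bounds for a truncated and penalized least squares estimator of BEKK-ARCH models, under row sparsity and more than four moments. We know of no consistency result for the unpenalized QMLE with full spillover matrices and $d>n$.

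We show that the answer is set by the tails and the powers. Suppose that the returns have bounded moments of some order above two, and that $\mathbb P(|\varepsilon_{it}|^{\delta_{0,i}}>u)\le Ku^{-\kappa}$ with $\kappa>1$. For the parameter spaces and losses of Section 2, we prove the following.

* The QMLE is consistent when $d=o(n^\kappa)$, so $d$ may be much larger than $n$. If the fitted matrices $B_k$ are diagonal, the ARCH coefficients need no constraint other than nonnegativity.
* The condition is sharp, with no logarithmic gap. For independent series with tails of exact order $u^{-\kappa}$ and nondegenerate squared innovations, in-sample consistency holds if and only if $d=o(n^\kappa)$.
* If the powers are estimated over ranges reaching $\lambda<\kappa$ times their true values, the threshold becomes $n^{\kappa/\lambda}$.

Several ideas come from regression. Meinshausen (2013) and Slawski and Hein (2013) showed that sign constraints can regularize least squares. Consistency of the risk over $\ell_1$ balls is the persistence of Greenshtein and Ritov (2004). We use Maurey's sampling argument (Pisier, 1981). Lecué and Mendelson (2017) used heavy-tailed columns close to coordinate vectors to defeat basis pursuit, and our converses exploit a related effect.

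The usual $\ell_1$ arguments require uniformly bounded empirical moments of the regressors. Here even their empirical means can be unbounded well below the threshold, and their large values come in clusters. Step (i) of Section 5.2 deals with this difficulty.

Section 2 defines the estimator and the losses. Section 3 states the results, first for known and then for unknown powers. Section 4 evaluates the threshold in examples, and Section 5 contains the proofs.

## 2. Quasi-maximum likelihood estimation

### 2.1. Assumptions and parameter space

The dimension, the coefficients and the law of $\eta_t$ may depend on $n$. The true and fitted orders are fixed, as are the constants
$$\omega_*>0,\qquad \gamma>0,\qquad \kappa>1,\qquad K>1,\qquad \bar\beta\in(0,1),\qquad \bar a>\omega_*.$$
We write $\|\cdot\|$ for the maximal absolute row sum of a matrix or vector, and $|\cdot|$ for the Euclidean norm.

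**A1:** $(\varepsilon_t)$ is a strictly stationary solution of (1.1), with $v_{0t}$ a time-invariant measurable function of $(\eta_{t-1},\eta_{t-2},\dots)$. The matrix $R_0$ is positive definite, $\omega_{0,i}\ge\omega_*$ and $K^{-1}\le\delta_{0,i}\le K$.

**A2:** For all $i$ and $u>0$, $\ \mathbb E|\varepsilon_{it}|^{2+\gamma}\le K$ and $\mathbb P(|\varepsilon_{it}|^{\delta_{0,i}}>u)\le Ku^{-\kappa}$.

The components of $\eta_t$ may be dependent. No density, fourth moment or identifiability condition is required.

We fit a model of orders $(p,q)$ with parameter $\vartheta=(\omega,(A_k^\pm),(B_k),R,\delta)$. Given a set $\mathcal R$ of matrices and intervals $\mathcal I_i$, the space $\Delta=\Delta(p,q)$ consists of all parameters with nonnegative $A_k^\pm,B_k$ such that
$$
\omega_i\ge\omega_*,\qquad \Big\|\sum_kB_k\Big\|\le\bar\beta,\qquad R\in\mathcal R,\qquad \delta_i\in\mathcal I_i,\tag{2.1}
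$$
and such that one of the following conditions, chosen in advance, holds.

* **(D)** The $B_k$ are diagonal. No upper bound is placed on $\omega$ or on the full matrices $A_k^\pm$.
* **(F)** All matrices may be full, and $\|\omega\|+\sum_k(\|A_k^+\|+\|A_k^-\|)\le\bar a$.

All our results hold for either choice.

**A3:** $\mathcal R$ is a nonempty set of positive definite correlation matrices with $\|R^{-1}\|\le K$.

One may take all such matrices, or the nonnegative equicorrelation matrices with correlation bounded away from one, or only the identity $I_d$. The intervals $\mathcal I_i$ are specified in Section 3.

### 2.2. The estimator and its losses

Let $\tilde v_t(\vartheta)$ follow the recursion in (1.1) with parameter $\vartheta$, started from $\varepsilon_s=0$ and $\tilde v_s=(I_d-\sum_kB_k)^{-1}\omega$ for $s\le0$. Put $\tilde h_t=\tilde v_t^{2/\delta}$ and $\tilde H_t=\operatorname{diag}(\tilde h_t^{1/2})R\operatorname{diag}(\tilde h_t^{1/2})$. The stationary versions, which use the infinite past, are denoted by $v_t,h_t,H_t$. Define
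$$
\mathcal L_n(\vartheta)=\frac1{nd}\sum_{t=1}^n\left\{\varepsilon_t'\tilde H_t^{-1}\varepsilon_t+\log\det\tilde H_t\right\},\qquad
\mathcal L(\vartheta)=\frac1d\,\mathbb E\left\{\varepsilon_t'H_t^{-1}\varepsilon_t+\log\det H_t\right\}.
$$
A QMLE is any measurable $\hat\vartheta_n\in\Delta$ with $\mathcal L_n(\hat\vartheta_n)\le\inf_\Delta\mathcal L_n+o_{\mathbb P}(1)$.

Accuracy is measured by the Stein loss per series,
$$\mathsf S(H_0,H)=\frac1d\left\{\operatorname{Tr}(H^{-1}H_0)-\log\det(H^{-1}H_0)-d\right\}\ge0.$$
The in-sample loss, the forecast risk and the best attainable risk are
$$
\mathcal K_n(\vartheta)=\frac1n\sum_{t=1}^n\mathsf S(H_{0t},\tilde H_t(\vartheta)),\qquad
\mathcal K(\vartheta)=\mathbb E\,\mathsf S(H_{0t},H_t(\vartheta)),\qquad
\mathcal K^*=\mathcal K^*(p,q)=\inf_{\Delta(p,q)}\mathcal K.
$$
Thus $\mathcal K(\hat\vartheta_n)$ is the one-step risk on an independent trajectory. If the true parameter $\vartheta_0$, padded with zero matrices if needed, belongs to $\Delta$, then $\mathcal K^*=0$. Throughout, $\varphi(y)=y-1-\log y$.

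## 3. The dimension threshold

The results of this section are proved in Section 5.

### 3.1. The threshold when the power is known

**A4:** $\mathcal I_i=\{\delta_{0,i}\}$ for all $i$.

**Theorem 3.1.** *Under A1–A4, if $d=o(n^\kappa)$, then*
$$
\mathcal K_n(\hat\vartheta_n)=\mathcal K^*+o_{\mathbb P}(1),\qquad
\mathcal K(\hat\vartheta_n)=\mathcal K^*+o_{\mathbb P}(1),\qquad
\inf_\Delta\mathcal L_n=\inf_\Delta\mathcal L+o_{\mathbb P}(1).\tag{3.1}
$$
*In particular, both losses tend to zero in probability when $\vartheta_0\in\Delta$.*

The theorem allows misspecification. A first consequence is that the conditional variances can be estimated without modelling the correlations.

**Corollary 3.1.** *Under the assumptions of Theorem 3.1, take $\mathcal R=\{I_d\}$, and suppose that $\vartheta_0$ with $R_0$ replaced by $I_d$ belongs to $\Delta$. Then, whatever $R_0$ is,*
$$\frac1{nd}\sum_{t=1}^n\sum_{i=1}^d\varphi\left(\frac{h_{0,it}}{\tilde h_{it}(\hat\vartheta_n)}\right)=o_{\mathbb P}(1).$$

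A second consequence concerns the orders. The portmanteau statistic of Boubacar Maïnassara et al. (2022b) inverts an estimated information matrix whose volatility block has rank at most $nd$. It is therefore undefined when $2qd>n$. The orders can still be checked, up to any fixed tolerance.

**Corollary 3.2.** *Under the assumptions of Theorem 3.1, suppose that $\vartheta_0\in\Delta(p_1,q_1)$. Then*
$$T_n:=\inf_{\Delta(p,q)}\mathcal L_n-\inf_{\Delta(p_1,q_1)}\mathcal L_n=\mathcal K^*(p,q)+o_{\mathbb P}(1).$$
*For fixed $\zeta>0$, the probability of $\{T_n>\zeta/2\}$ tends to zero if $\vartheta_0\in\Delta(p,q)$, and to one if $\mathcal K^*(p,q)\ge\zeta$.*

For the converse we consider independent series.

**A5:** The components of $\eta_t$ are independent and the matrices $A_{0k}^\pm,B_{0k}$ are diagonal. For all $i$ and $u\ge1$,
$$\mathbb P(|\varepsilon_{it}|^{\delta_{0,i}}>u)\ge K^{-1}u^{-\kappa},\qquad \mathbb E|\eta_{it}^2-1|\ge K^{-1}.$$
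Moreover, $q\ge1$ and $\vartheta_0\in\Delta$. In case (F), $\vartheta_0$ satisfies the bound with $\bar a-K^{-1}$ in place of $\bar a$.

**Theorem 3.2.** *Under A1–A5, if $\liminf d/n^\kappa>0$, there is $c>0$ such that every QMLE satisfies*
$$\liminf_{n\to\infty}\mathbb P\{\mathcal K_n(\hat\vartheta_n)>c\}>0.$$
*Consequently, $\mathcal K_n(\hat\vartheta_n)\to0$ in probability if and only if $d=o(n^\kappa)$.*

Far above the threshold, the failure can be described exactly. Consider a stationary univariate GARCH(1,1) process with standard Gaussian innovations and fixed coefficients,
$$
h_t=\omega_0+\alpha_0\varepsilon_{t-1}^2+\beta_0h_{t-1},\qquad \omega_0\ge\omega_*,\quad\alpha_0>0,\quad\beta_0\ge0,\quad\alpha_0+\beta_0<1.\tag{3.2}
$$
We use the following known result (Kesten, 1973; Goldie, 1991; Mikosch and Stărică, 2000). The equation $\mathbb E(\alpha_0\eta_t^2+\beta_0)^\kappa=1$ has a unique positive root $\kappa$, and $\kappa>1$. Both $u^\kappa\mathbb P(h_t>u)$ and $u^\kappa\mathbb P(\varepsilon_t^2>u)$ have finite positive limits as $u\to\infty$.

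**Theorem 3.3.** *Let the $d$ series be independent copies of (3.2). Take $\mathcal I_i=\{2\}$, $\mathcal R=\{I_d\}$ and $q\ge1$. If $d/n^\kappa\to\infty$, then*
$$\frac1{nd}\sum_{t=1}^n\sum_{i=1}^d\varphi\left(\frac{\max(\varepsilon_{it}^2,\omega_*)}{\tilde h_{it}(\hat\vartheta_n)}\right)=o_{\mathbb P}(1).\tag{3.3}$$
*If also $\log d=o(\sqrt n)$, the forecasts collapse to the lower bound $\omega_*$:*
$$\frac1d\sum_{i=1}^d\mathbb E\min\left\{1,\log\frac{h_{it}(\vartheta)}{\omega_*}\right\}\bigg|_{\vartheta=\hat\vartheta_n}=o_{\mathbb P}(1).\tag{3.4}$$
*In that case $\mathcal K(\hat\vartheta_n)\ge\mathbb E\varphi(h_{0,1t}/\omega_*)-o_{\mathbb P}(1)$, and this expectation is positive.*

**Remark 3.1.** Under A5, the expected number of series with $|\varepsilon_{it}|^{\delta_{0,i}}>n$ at a given date is of order $dn^{-\kappa}$. With a coefficient of order $1/n$, such a series changes a fitted volatility appreciably at a few dates and very little elsewhere. Consistency fails when this can be done at a positive fraction of the dates.

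### 3.2. The threshold when the power is unknown

**A4′:** For a fixed $\lambda\in[1,\kappa)$, each $\mathcal I_i$ is a nonempty compact interval contained in $[K^{-1},\lambda\delta_{0,i}]$.

**Theorem 3.4.** *Assume A1–A3 and A4′.*

*(a) If $d=o(n^{\kappa/\lambda})$, then (3.1) holds. So do Corollaries 3.1 and 3.2, under their respective conditions on $\mathcal R$ and $\vartheta_0$.*

*(b) If A5 holds and $\max\mathcal I_i=\lambda\delta_{0,i}$ for all $i$, then the conclusions of Theorem 3.2 hold with $n^{\kappa/\lambda}$ in place of $n^\kappa$.*

**Remark 3.2.** The exponent depends on the largest power that the optimizer may try. The QMLE can raise the powers of a negligible fraction of the series, at negligible cost, and use their amplified extremes in all other equations.

### 3.3. Estimation beyond the threshold

The capped QMLE is obtained by replacing each regressor $(\varepsilon_{js}^\pm)^{\delta_j}$ in the recursion for $\tilde v_t$ by its minimum with a number $U_n$.

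**Theorem 3.5.** *Assume A1–A3 and either A4 or A4′. If $U_n\to\infty$ and $U_n\log^2(nd)=o(n)$, then the capped QMLE satisfies (3.1). Here $\mathcal L_n,\mathcal K_n$ use the capped recursion, while $\mathcal L,\mathcal K$ are unchanged.*

Such a sequence $U_n$ exists whenever $\log d=o(\sqrt n)$. The polynomial threshold is thus a property of the ordinary QMLE, and other estimators can pass it.

**Remark 3.3.** Our losses are averages over the system. They do not control every series or portfolio, and we do not claim consistency of individual coefficients. Rates of convergence, limit laws of test statistics and the case $\kappa\le\lambda$ are not treated.

## 4. Illustration

Suppose that all returns have tails of exact order $u^{-a}$, $a>2$, and share the same true power. Let $\bar\delta<a$ be the largest power allowed in the fit. The threshold is then $n^{a/\bar\delta}$.

| Fitted power | $a=3$ | $a=4$ |
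|---|---|---|
| Known, equal to 1 | $n^3$ | $n^4$ |
| Known, equal to 2 | $n^{3/2}$ | $n^2$ |
| Estimated, at most $5/2$ | $n^{6/5}$ | $n^{8/5}$ |

For an explicit example, take independent copies of (3.2) with $3\alpha_0^2+2\alpha_0\beta_0+\beta_0^2=1$, so that $\kappa=2$. Fit orders $(1,1)$ under (D), with power 2, $I_d\in\mathcal R$ and $\bar\beta\ge\beta_0$. The QMLE has $2d^2$ nonnegative and otherwise unrestricted ARCH coefficients. It is consistent in sample exactly when $d=o(n^2)$.

## 5. Appendix: proofs of the main results

### 5.1. Preliminaries

We work under A1–A3 and A4′, which contains A4 with $\lambda=1$. The constants $c,C>0$ and $\rho\in(0,1)$ do not depend on $n$, $d$ or $\vartheta$, and may change between occurrences. Put
$$\nu=\kappa/\lambda>1,\qquad \mathcal F_t=\sigma(\eta_s,s\le t),\qquad x_{it}=|\varepsilon_{it}|^{\delta_{0,i}},\qquad X_{it}=x_{it}^\lambda.$$
Then
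$$\mathbb P(X_{it}>u)\le Ku^{-\nu},\qquad(\varepsilon_{it}^\pm)^{\delta_i}\le\max(1,X_{it})\quad\text{for }\delta_i\in\mathcal I_i.\tag{5.1}$$

All true and fitted variances are at least $c$. Hence $|\eta_{it}|\le C|\varepsilon_{it}|$ and $\mathbb E|\eta_{it}|^{2+\gamma}\le C$. As $\eta_{it}$ is centred with unit variance, Hölder's inequality gives $\mathbb E\eta_{it}^\pm\ge c$. The Paley–Zygmund inequality then gives $\mathbb P(\eta_{it}^\pm>c)\ge c$. Since $\eta_{it}$ and $v_{0,it}$ are independent,
$$
\mathbb P(\varepsilon_{it}^\pm>c)\ge c,\qquad \mathbb P(v_{0,it}>u)\le Cu^{-\kappa},\qquad \mathbb Eh_{0,it}^{1+\gamma/2}\le C,\qquad \mathbb E|\eta_{it}|^{\delta_{0,i}}\le C.\tag{5.2}
$$

Write $(I_d-\sum_kB_kz^k)^{-1}=\sum_{k\ge0}\Psi_kz^k$. The $\Psi_k$ are nonnegative and $\Psi_0=I_d$. Evaluating at some $z>1$ with $\bar\beta z^p<1$ shows that $\|\Psi_k\|\le C\rho^k$. Thus
$$
\tilde v_{it}=c_i+\sum_{k=1}^{t-1}\sum_{j,\pm}c_{k,ij}^\pm(\varepsilon_{j,t-k}^\pm)^{\delta_j},\qquad c_i\ge\omega_*,\quad c_{k,ij}^\pm\ge0,\tag{5.3}
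$$
and $v_{it}$ is the same sum over all $k\ge1$. Put $c_{k,ij}=c_{k,ij}^++c_{k,ij}^-$, and call $m_i=c_i+\sum_{k,j}c_{k,ij}$ the *mass* of equation $i$. In both cases (D) and (F),
$$\sum_jc_{k,ij}\le C\rho^km_i.\tag{5.4}$$
Indeed, under (D) the $\Psi_k$ are diagonal and $m_i$ dominates the $i$th row sums of the $A_k^\pm$. Under (F) the left side is at most $C\rho^k$, and $\omega_*\le m_i\le C$.

With $r_0=\max(p_0,q_0,1)$, write (1.1) as
$$v_{0t}=\omega_0+\sum_{k=1}^{r_0}M_k(\eta_{t-k})v_{0,t-k},$$
where the matrices $M_k(\cdot)$ are nonnegative. Let $v_t^{[s]}$ follow this recursion for $t>s$ and vanish for $t\le s$. For $t>s$ it depends only on $\eta_{s+1},\dots,\eta_{t-1}$, and $\omega_0\le v_t^{[s]}\le v_{0t}$.

**Lemma 5.1.** *For $t\ge1$ and $A\in\mathcal F_0$,*
$$\mathbb E\big[(v_{0,it}-v_{it}^{[0]})\mathbf 1_A\big]\le C\rho^t\,\mathbb P(A)^{1-1/\kappa}.\tag{5.5}$$

*Proof.* Let $\mu=\mathbb Ev_{0t}$ and $\bar M_k=\mathbb EM_k(\eta_t)$. By (5.2), $\omega_*\le\mu_i\le C$. Hence $\sum_k\bar M_k\mu=\mu-\omega_0\le(1-c)\mu$.

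Put $g_t=\mathbb E[(v_{0t}-v_t^{[0]})\mathbf 1_A]$. Each component is at most $\int_0^\infty\min\{\mathbb P(A),Cu^{-\kappa}\}\,du$, so $g_t\le C\,\mathbb P(A)^{1-1/\kappa}\mu$. For $t>r_0$, independence gives $g_t=\sum_k\bar M_kg_{t-k}$. The bound therefore gains a factor $1-c$ every $r_0$ steps. $\square$

**Lemma 5.2.** *For all $i$, $\ell\in\mathbb Z$ and $u>0$,*
$$\mathbb P(X_{i0}>u,\ X_{i\ell}>u)\le Cu^{-\nu}(\rho^{|\ell|}+u^{-\nu}),\tag{5.6}$$
$$\mathbb E[X_{i0}\mathbf 1\{X_{i\ell}>u\}]\le Cu^{-\nu}(1+u\rho^{|\ell|}).\tag{5.7}$$

*Proof.* The case $\ell=0$ follows from (5.1). Drop the index $i$. For $t\ge1$, write $x_t=x'+x''$ with $x'=v_t^{[0]}|\eta_t|^{\delta_0}$. Both terms lie in $[0,x_t]$, and $x'$ is independent of $\mathcal F_0$. Splitting according to which term exceeds $w/2$, and using (5.5) with Markov's inequality for $x''$, we get
$$
\mathbb P(x_0>z,\ x_t>w)\le\mathbb P(x_0>z)\,\mathbb P(x_0>w/2)+C\min\{z^{-\kappa},\,w^{-\kappa},\,\rho^tz^{1-\kappa}w^{-1}\}.
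$$
Taking $z=w=u^{1/\lambda}$ proves (5.6).

The left side of (5.7) equals $u\int_0^\infty\mathbb P(X_0>uy,X_\ell>u)\,dy$. Apply the last display to the two dates in chronological order. The product term contributes at most $Cu^{-\nu}$, because $\mathbb EX_0\le C$. The other term is at most
$$Cu^{-\nu}\min\{1,y^{-\nu},\rho^{|\ell|}y^{-b}\},$$
where $b=(\kappa-1)/\lambda$ if $\ell>0$ and $b=1/\lambda$ if $\ell<0$. For $\theta\in(0,1)$, this minimum is at most $(\rho^{|\ell|}y^{-b})^\theta\min(1,y^{-\nu})^{1-\theta}$. For small $\theta$ its integral is at most $C\rho^{\theta|\ell|}$. $\square$

**Lemma 5.3.** *Fix $\ell$ and $C_0$, and let $U\ge1$ satisfy $U\log^2(nd)=o(n)$. Consider a deterministic family of at most $(nd)^{C_0}$ processes*
$$F_t=f\big((\eta_s,\log h_{0s})_{t-\ell\le s\le t}\big).$$
*Suppose that $|f|\le C_0U$, that $\mathbb E|F_t|\le C_0$, and that $f$ is $C_0U$-Lipschitz in the log-variances for the supremum norm. Then*
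$$\max_F\Big|\frac1n\sum_{t=1}^nF_t-\mathbb EF_t\Big|=o_{\mathbb P}(1).$$

*Proof.* Define $F_t^*$ by replacing each $v_{0s}$ with $v_s^{[s-L]}$. Both vectors have entries at least $\omega_*$, so (5.5) gives $\mathbb E\max_F|F_t-F_t^*|\le CUd\rho^L$. This tends to zero for $L=\lceil C_1\log(nd)\rceil$ with $C_1$ large.

Within each residue class modulo $L'=L+\ell$, the $F_t^*$ are iid, are bounded by $C_0U$, and have variance at most $CU$. By Bernstein's inequality, the probability that some class average deviates from its mean by more than $\zeta$, for some $F$, is at most
$$2L'(nd)^{C_0}\exp\{-c_\zeta n/(L'U)\}\to0.\qquad\square$$

### 5.2. Proof of Theorems 3.1, 3.4(a) and 3.5

We prove (3.1) in four steps:

(i) control of the large returns;

(ii) a uniform law of large numbers for equations of bounded mass;

(iii) uniform convergence of the criteria;

(iv) removal of the bound on the masses.

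Let $z_{js}^\pm$ be the regressor used in (5.3), capped or not.

**(i) Control of the large returns.** We construct nonnegative variables $Y_{js}$ and $\Lambda_s$, $1\le s\le n$, not depending on $\vartheta$, such that for each fixed $M\ge1$,
$$
\begin{gathered}
z_{js}^\pm\le\max(1,Y_{js})+\Lambda_sY_{js},\qquad \max_s\mathbb E\Lambda_s\to0,\\
\max_j\frac1n\sum_{s=1}^n(Y_{js}-M)^+\le CM^{1-\nu}+o_{\mathbb P}(1).
\end{gathered}\tag{5.8}
$$
In the capped case, take $Y_{js}=\min(X_{js},U_n)$ and $\Lambda_s=0$, and apply (5.1) and Lemma 5.3.

In the uncapped case, $d=o(n^\nu)$. Set
$$a_n=\max\{(d/n^\nu)^{1/(2\nu)},\,1/\log n\}\to0,\qquad r_n=\lceil\log n\rceil,\qquad u_r=a_nn/r^2.$$
Rank $X_{j1},\dots,X_{jn}$ in decreasing order, breaking ties by date. Let $r(j,s)$ be the minimum of $r_n$ and the rank of $X_{js}$. With $0/0=0$, define
$$Y_{js}=\min\{X_{js},u_{r(j,s)}\},\qquad \Lambda_s=\max_j\frac{X_{js}-Y_{js}}{Y_{js}}.$$
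The first inequality in (5.8) follows from (5.1).

In each series, the $Y_{js}$ of rank below $r_n$ sum to at most $2a_nn$. The others equal $\min(X_{js},U)$ with $U=u_{r_n}$. Since $U\log^2(nd)=o(n)$, Lemma 5.3 applies to the processes $(\min(X_{js},U)-M)^+$. Their means are at most $CM^{1-\nu}$, which proves the last assertion in (5.8).

Now let $y\ge1$ and suppose that $X_{js}>yY_{js}$. With $r=r(j,s)$, we have $X_{js}>yu_r$, and at least $r$ values of series $j$ exceed $yu_r$. One of them occurs at distance at least $(r-1)/2$ from $s$. By (5.6),
$$
\mathbb P(X_{js}>yY_{js})\le C\sum_{r\le r_n}(yu_r)^{-\nu}\big(\rho^{r/2}+nu_r^{-\nu}\big)\le C(ya_nn)^{-\nu}.
$$
The last inequality uses $\sum_rr^{2\nu}\rho^{r/2}<\infty$ and $r_n^{4\nu+1}a_n^{-\nu}n^{1-\nu}\to0$. Integrating over $y\ge1$ and summing over $j$ gives
$$\mathbb E\Lambda_s\le Cd(a_nn)^{-\nu}\le C(d/n^\nu)^{1/2}\to0.$$

**(ii) A uniform law of large numbers.** Fix $m$ and let $\Delta_m=\{\vartheta\in\Delta:\max_im_i\le m\}$. In this step, constants may depend on $m$.

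Let $\psi$ be a Lipschitz function that is constant on each half-line outside a compact interval. Let $W_{ijt}$ be either $\psi(\varepsilon_{it})\psi(\varepsilon_{jt})$ or $\psi(h_{0,it}^{1/2})\psi(h_{0,jt}^{1/2})$. Let $\phi$ be Lipschitz on each quadrant $[-C,\infty)^2$. We claim that
$$
\sup_{\vartheta\in\Delta_m}\max_{i,j}\left|\frac1n\sum_{t=1}^nW_{ijt}\,\phi(\log\tilde h_{it},\log\tilde h_{jt})-\mathbb E\,W_{ijt}\,\phi(\log h_{it},\log h_{jt})\right|=o_{\mathbb P}(1).\tag{5.9}
$$

*Truncation.* For fixed $\ell$ and $M\ge1$, define the stationary process
$$v_{it}^{(1)}=c_i+\sum_{k\le\ell}\sum_{j,\pm}c_{k,ij}^\pm\min\{(\varepsilon_{j,t-k}^\pm)^{\delta_j},M\}.$$
By (5.1) and (5.4), $\mathbb E|v_{it}-v_{it}^{(1)}|\le C(M^{1-\nu}+\rho^\ell)$. For large $n$, (5.8) gives
$$
|\tilde v_{it}-v_{it}^{(1)}|\le mM\mathbf 1_{t\le\ell}+\sum_{k<t}\sum_jc_{k,ij}\left\{(Y_{j,t-k}-M)^++\mathbf 1_{k>\ell}(1+Y_{j,t-k})\right\}+E_{it},
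$$
where $E_{it}=\sum_{k<t}\Lambda_{t-k}\sum_jc_{k,ij}Y_{j,t-k}$. By (5.4) and (5.8), the time average of the terms other than $E_{it}$ is at most $C(M^{1-\nu}+\rho^\ell)+o_{\mathbb P}(1)$, uniformly in $i$ and $\vartheta$.

With $\rho$ as in (5.4),
$$E_{it}\le\Big(\sum_{k<t}\rho^{k/2}\Lambda_{t-k}\Big)\Big(\sum_{k<t}\rho^{-k/2}\sum_jc_{k,ij}Y_{j,t-k}\Big).$$
The time average of the first factor is $o_{\mathbb P}(1)$. That of the second is at most $C\max_jn^{-1}\sum_sY_{js}=O_{\mathbb P}(1)$. The Cauchy–Schwarz inequality gives $n^{-1}\sum_tE_{it}^{1/2}=o_{\mathbb P}(1)$, uniformly.

For $v,v'\ge\omega_*$ we have $|\log v-\log v'|\le C|v-v'|^{1/2}$. Hence, uniformly in $i$ and $\vartheta$,
$$
\frac1n\sum_t|\log\tilde v_{it}-\log v_{it}^{(1)}|+\mathbb E|\log v_{it}-\log v_{it}^{(1)}|\le C(M^{1-\nu}+\rho^\ell)^{1/2}+o_{\mathbb P}(1).
$$

*Sampling.* Draw $N$ of the truncated regressors independently, with probabilities $c_{k,ij}^\pm/m$, drawing zero with the remaining probability. Let $v_{it}^{(2)}$ be $c_i$ plus $m$ times their average. For each trajectory and date, its mean over the draws is $v_{it}^{(1)}$ and its variance is at most $m^2M^2/N$. Thus, for every sample, some draw satisfies
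$$\frac1n\sum_t(v_{it}^{(1)}-v_{it}^{(2)})^2+\mathbb E(v_{it}^{(1)}-v_{it}^{(2)})^2\le2m^2M^2/N,$$
where the expectation is taken with the draw held fixed.

*Discretization.* Round $c_i$, the $N$ powers in the selected regressors, and the outer power $\delta_i$ to fixed finite grids. The map $\delta\mapsto\min(y^\delta,M)$ is Lipschitz on $[K^{-1},\lambda K]$, uniformly in $y\ge0$. The resulting error in $(2/\delta_i)\log v_{it}^{(2)}$ is therefore uniformly small for fine grids.

Given $\zeta>0$, choose $\ell$ and $M$, then $N$, then the grids. We obtain a deterministic family $\mathcal G$ of at most $C_\zeta d^N$ uniformly bounded processes with the following property. With probability tending to one, each pair $(\vartheta,i)$ admits $g\in\mathcal G$ such that
$$\frac1n\sum_t|\log\tilde h_{it}-g_t|+\mathbb E|\log h_{it}-g_t|\le\zeta.$$
Lemma 5.3, with $U=1$, applies to all the processes $W_{ijt}\phi(g_t,g_t')$ with $g,g'\in\mathcal G$. The left side of (5.9) is thus at most $C\zeta+o_{\mathbb P}(1)$. This proves (5.9).

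**(iii) Uniform convergence of the criteria.** Let $\langle\cdot\rangle$ denote the average over $i\le d$ and $t\le n$. Put $P=R^{-1}$ and
$$
Q_n=\frac1{nd}\sum_{t,i,j}P_{ij}\frac{\varepsilon_{it}\varepsilon_{jt}}{(\tilde h_{it}\tilde h_{jt})^{1/2}},\qquad
\bar Q_n=\frac1{nd}\sum_{t,i,j}P_{ij}R_{0,ij}\frac{(h_{0,it}h_{0,jt})^{1/2}}{(\tilde h_{it}\tilde h_{jt})^{1/2}}.
$$
Then $\mathcal L_n=Q_n+\langle\log\tilde h\rangle+d^{-1}\log\det R$. Define $\bar{\mathcal L}_n$ in the same way with $\bar Q_n$. The stationary versions of $Q_n$ and $\bar Q_n$ have the same expectation $Q$.

The matrices $(P_{ij})$ and $(P_{ij}R_{0,ij})$ are symmetric, with absolute row sums at most $K$. For either of them, the quadratic forms at two vectors $a,b$ differ by at most $K|a-b|\,|a+b|$.

Let $\psi_T$ be the projection onto $[-T,T]$. By A2 and (5.2), applying $\psi_T$ to $\varepsilon_{it}$ and $h_{0,it}^{1/2}$ changes $Q_n$ and $\bar Q_n$ by at most a variable that does not depend on $\vartheta$ and has mean at most $CT^{-\gamma/2}$. The same bound applies to their stationary expectations.

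To the projected terms, apply (5.9) with $\phi(y,y')=e^{-(y+y')/2}$, and use $d^{-1}\sum_{i,j}|P_{ij}|\le K$. For the logarithmic term, take $\psi=1$ and $\phi(y,y')=y$. Letting $n\to\infty$ and then $T\to\infty$, we obtain
$$\sup_{\Delta_m}\left\{|\mathcal L_n-\mathcal L|+|\bar{\mathcal L}_n-\mathcal L|\right\}=o_{\mathbb P}(1).\tag{5.10}$$

Lemma 5.3 and truncation also give $\langle\log h_0\rangle-\mathbb E\langle\log h_0\rangle=o_{\mathbb P}(1)$. Hence $\mathcal K_n-\mathcal K=\bar{\mathcal L}_n-\mathcal L+o_{\mathbb P}(1)$ uniformly on $\Delta$, while $\mathcal K-\mathcal L$ does not depend on $\vartheta$. With $\mathcal L^*=\inf_\Delta\mathcal L$, it remains to show that
$$\mathcal L_n(\hat\vartheta_n),\quad\bar{\mathcal L}_n(\hat\vartheta_n)\quad\text{and}\quad\mathcal L(\hat\vartheta_n)\quad\text{all equal}\quad\mathcal L^*+o_{\mathbb P}(1).\tag{5.11}$$
Under (F), $\Delta=\Delta_m$ for a fixed $m$, and (5.11) follows from (5.10).

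**(iv) Removal of the bound on the masses.** Put $l_i=\log(1+m_i)$. We first show that, with probability tending to one, for all $\vartheta\in\Delta$ and all $i$,
$$
\frac1n\sum_t\log\tilde h_{it}\ge cl_i-C,\qquad cl_i-C\le\mathbb E\log h_{it}\le Cl_i+C.\tag{5.12}
$$
The only condition on $d$ used for (5.12) is $\log d=o(\sqrt n)$.

By (5.4), there is a fixed $\ell$ such that lags beyond $\ell$ carry at most half of any mass. Put $b_{js}^\pm=\min\{1,(\varepsilon_{js}^\pm)^{\lambda K}\}\le z_{js}^\pm$. By (5.2) and Lemma 5.3, the means of these $2d$ sequences are at least $c$, and with probability tending to one so are their time averages. Therefore
$$\xi_{it}=m_i^{-1}\Big(c_i+\sum_{k\le\ell,\,k<t}\ \sum_{j,\pm}c_{k,ij}^\pm b_{j,t-k}^\pm\Big)\in[0,1]$$
has time average at least $c$, uniformly in $i$ and $\vartheta$. Since $\tilde v_{it}\ge\max(\omega_*,m_i\xi_{it})$, concavity gives
$$\log\tilde h_{it}\ge c\log(1+m_i\xi_{it})-C\ge c\,\xi_{it}l_i-C.$$
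This proves the first bound. The same argument with expectations proves the second, and Jensen's inequality gives the third.

Since $Q_n,Q\ge0$ and $d^{-1}\log\det R\ge-\log K$, (5.12) implies
$$\min\{\mathcal L_n(\vartheta),\mathcal L(\vartheta)\}\ge\frac cd\sum_il_i-C.$$
Comparison with a constant volatility shows that $\mathcal L^*\le C$ and $\mathcal L_n(\hat\vartheta_n)=O_{\mathbb P}(1)$. Choose a deterministic $\vartheta^*$ with $\mathcal L(\vartheta^*)\le\mathcal L^*+1/n$. Then
$$\frac1d\sum_il_i(\hat\vartheta_n)=O_{\mathbb P}(1),\qquad\frac1d\sum_il_i(\vartheta^*)\le C.\tag{5.13}$$

Now assume (D) and fix a large $m$. For $\vartheta\in\Delta$, put
$$\mathcal B=\{i:m_i>m\},\qquad f=|\mathcal B|/d,\qquad e=\frac1d\sum_{i\in\mathcal B}l_i.$$
Define $\vartheta^m\in\Delta_m$ by giving each equation in $\mathcal B$ the intercept $\omega_*$ and zero coefficients. The other equations are unaffected, because the $B_k$ are diagonal.

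Let $\gamma'=\gamma/(4+2\gamma)$. The bound on quadratic forms and Hölder's inequality give
$$|Q_n(\vartheta)-Q_n(\vartheta^m)|\le C\langle\varepsilon^2\rangle^{1/2}\langle\varepsilon^2\mathbf 1_{i\in\mathcal B}\rangle^{1/2}\le\Xi_nf^{\gamma'},$$
where $\Xi_n=O_{\mathbb P}(1)$ depends neither on $\vartheta$ nor on $m$. The same bound holds for $\bar Q_n$, and for $Q$ with a constant in place of $\Xi_n$. Together with (5.12), this gives, with probability tending to one,
$$
\begin{gathered}
\mathcal L_n(\vartheta)-\mathcal L_n(\vartheta^m)\ge ce-\Xi_nf^{\gamma'},\\
ce-Cf^{\gamma'}\le\mathcal L(\vartheta)-\mathcal L(\vartheta^m)\le Ce+Cf^{\gamma'}.
\end{gathered}\tag{5.14}
$$

By (5.13), $f=O_{\mathbb P}(1)/\log m$ at both $\hat\vartheta_n$ and $\vartheta^*$. Write $\mathsf r$ for any term bounded by $O_{\mathbb P}(1)(\log m)^{-\gamma'}+o_{\mathbb P}(1)$, where the $O_{\mathbb P}(1)$ factor does not depend on $m$. By (5.10) and (5.14),
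$$
\mathcal L(\hat\vartheta_n^m)+c\,e(\hat\vartheta_n)-\mathsf r\le\mathcal L_n(\hat\vartheta_n)\le\mathcal L_n((\vartheta^*)^m)+o_{\mathbb P}(1)\le\mathcal L^*+\mathsf r.
$$
Since $\mathcal L(\hat\vartheta_n^m)\ge\mathcal L^*$, each of $e(\hat\vartheta_n)$, $\mathcal L(\hat\vartheta_n^m)-\mathcal L^*$ and $\mathcal L_n(\hat\vartheta_n)-\mathcal L^*$ is of the form $\mathsf r$. By (5.14), so is $\mathcal L(\hat\vartheta_n)-\mathcal L^*$.

Finally, $\bar{\mathcal L}_n-\mathcal L_n=\bar Q_n-Q_n$ changes by $\mathsf r$ between $\hat\vartheta_n$ and $\hat\vartheta_n^m$, and it is $o_{\mathbb P}(1)$ at $\hat\vartheta_n^m$. Letting $n\to\infty$ and then $m\to\infty$ proves (5.11). $\square$

### 5.3. Proof of Corollaries 3.1 and 3.2

Only (3.1) is used, so the argument covers both A4 and A4′. When $R=I_d$,
$$\mathsf S(H_{0t},\tilde H_t)=\frac1d\sum_i\varphi(h_{0,it}/\tilde h_{it})-\frac1d\log\det R_0,$$
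and the same identity holds for $H_t$. Under the assumptions of Corollary 3.1, we therefore have $\mathcal K^*=-d^{-1}\log\det R_0$, and the first assertion in (3.1) gives the result.

Corollary 3.2 follows from the third assertion, because $\mathcal L-\mathcal K$ is constant and $\mathcal K^*(p_1,q_1)=0$. $\square$

### 5.4. Proof of Theorems 3.2 and 3.4(b)

Suppose that $d\ge d':=\lfloor c_1n^\nu\rfloor$ for some $c_1>0$. Constants may now depend on $c_1$. The argument applies along any subsequence with this property, so together with Section 5.2 it also proves the stated equivalences.

Put $\mathcal L_n^0=\langle\eta^2+\log h_0\rangle$. We first find a parameter whose criterion is noticeably below $\mathcal L_n^0$. We then show that parameters with small loss cannot achieve this.

**(i) A parameter that overfits.** Let
$$\tau_j=\min\{s\ge1:X_{js}>n\},\qquad J=\{j\le d':\tau_j<n\}.$$
The number of dates $1\le s<n$ with $X_{js}>n$ has mean between $cn^{1-\nu}$ and $Cn^{1-\nu}$. By (5.6), its second moment is at most $Cn^{1-\nu}$. The first and second moment inequalities give
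$$cn^{1-\nu}\le\mathbb P(\tau_j<n)\le Cn^{1-\nu}.\tag{5.15}$$
By independence, $|J|\le Cn$ with probability tending to one.

Fix a small $a>0$, and obtain $\vartheta^\dagger$ from $\vartheta_0$ as follows. For $j\in J$, replace $\delta_{0,j}$ by $\lambda\delta_{0,j}$. For $i\notin J$ and $j\in J$, set
$$(A_1^+)_{ij}=(A_1^-)_{ij}=\frac an\mathbf 1\{\eta_{i,\tau_j+1}^2>1\}.$$
For small $a$, $\vartheta^\dagger\in\Delta$ with probability tending to one. For $i\notin J$ we have $\tilde v_{it}(\vartheta^\dagger)=\tilde v_{it}(\vartheta_0)+V_{it}$, where
$$V_{it}=\frac an\sum_{j\in J\setminus\{i\}}\mathbf 1\{\eta_{i,\tau_j+1}^2>1\}\sum_{k=1}^{t-1}(\Psi_{k-1})_{ii}X_{j,t-k}$$
and the $\Psi_k$ are those of $\vartheta_0$. We use this formula to define $V_{it}$ for every $i$.

Fix $b$ with $1<b<\min(2,\nu,1+\gamma/2)$. For a fixed date $s$, the variables $\xi_j=n^{-1}X_{js}\mathbf 1\{\tau_j<n\}$, $j\le d'$, are independent. Summing (5.7) over the possible exceedance dates gives $\mathbb E\xi_j\le Cn^{-\nu}$. Moreover,
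$$\mathbb E\xi_j^b\le\mathbb E\xi_j+\mathbb E[(X_{js}/n)^b\mathbf 1\{X_{js}>n\}]\le Cn^{-\nu}.$$
Use $(\sum_j\xi_j)^b\le\sum_j\xi_j\{\xi_j^{b-1}+(\sum_{k\ne j}\xi_k)^{b-1}\}$, independence and Jensen's inequality. This yields
$$\mathbb E\Big(\sum_j\xi_j\Big)^b\le\sum_j\mathbb E\xi_j^b+\Big(\sum_j\mathbb E\xi_j\Big)^b\le C.$$
Removing the indicators involving $\eta_i$ from $V_{it}$ gives an upper bound that is independent of series $i$. By Minkowski's inequality,
$$\mathbb E[(1+\eta_{it}^2)V_{it}^b]\le Ca^b.\tag{5.16}$$

Put $w_{it}=V_{it}/v_{0,it}$, $\theta_i=2/\delta_{0,i}$ and
$$\Gamma_i=\frac1n\sum_t\left[\eta_{it}^2\{(1+w_{it})^{-\theta_i}-1\}+\theta_i\log(1+w_{it})\right].$$
This is the change in the criterion of equation $i$ when $V_{it}$ is added to $v_{0,it}$. For $w\ge0$ we have $(1+w)^{-\theta_i}-1\le-\theta_iw+Cw^b$ and $\log(1+w)\le w$. Hence
$$\mathbb E\Gamma_i\le-\frac{\theta_i}n\sum_t\mathbb E[(\eta_{it}^2-1)w_{it}]+Ca^b.$$

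Expand $V_{it}$ and, in its $j$th term, condition on series $j$. If $t>\tau_j+1$, the expectation vanishes on integrating $\eta_{it}$. If $t<\tau_j+1$, the indicator is independent of $(\eta_{it},v_{0,it})$, and the expectation again vanishes. If $t=\tau_j+1$, the inner sum in $V_{it}$ exceeds $n$, so the conditional expectation is at least
$$a\,\mathbb E(\eta_{it}^2-1)^+\,\mathbb E(v_{0,it}^{-1})\ge ca.$$
By (5.15), $\mathbb E|J\setminus\{i\}|\ge cn$. Thus $\mathbb E\Gamma_i\le-ca+Ca^b$, and we fix $a$ so small that this bound is negative.

By (5.16), the $\Gamma_i$ are bounded in $L^b$, and so is $\bar\Gamma=d^{-1}\sum_i\Gamma_i$. Since $\mathbb E\bar\Gamma\le-c$, Hölder's inequality gives $\mathbb P(\bar\Gamma\le-c')\ge c'$ for some $c'>0$.

The difference between $\mathcal L_n(\vartheta^\dagger)-\mathcal L_n^0$ and $\bar\Gamma$ has two sources, and both vanish in $L^1$.

* *Initial values.* By (5.2), the masses of $\vartheta_0$ are bounded, so $\mathbb E|v_{0,it}-\tilde v_{it}(\vartheta_0)|\le C\rho^t$. A change of size $y$ in the power-transformed variance changes a criterion term by at most $C\varepsilon_{it}^2\min(1,y)+Cy$. By Hölder's inequality, the average effect tends to zero.
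* *Equations in $J$.* With its power raised, equation $i$ has $\omega_*\le\tilde v_{it}\le C+C\sum_k\rho^kX_{i,t-k}$. Its criterion, the true criterion and $\Gamma_i$ are all bounded in $L^b$. Since $\max_i\mathbb P(i\in J)\to0$, the average contribution of these equations tends to zero.

Consequently, for some $c_2>0$,
$$\liminf_n\mathbb P\{\mathcal L_n(\hat\vartheta_n)\le\mathcal L_n^0-c_2\}\ge c_2.\tag{5.17}$$

**(ii) From overfitting to inconsistency.** For $\vartheta\in\Delta$, put
$$\pi_{it}=(P_{ii}h_{0,it}/\tilde h_{it})^{1/2},\qquad P_{ij}^\circ=P_{ij}(P_{ii}P_{jj})^{-1/2}.$$
We have $1\le P_{ii}\le K$, so $P^\circ$ is a correlation matrix with $\|P^\circ\|\le K$. Since $R_0=I_d$ and $\varphi(y^2)\ge(y-1)^2$,
$$
\mathcal K_n=\langle\varphi(\pi^2)\rangle-\frac1d\log\det P^\circ\ge\langle(\pi-1)^2\rangle,\qquad
\bar Q_n=\langle\pi^2\rangle\le(1+\mathcal K_n^{1/2})^2.
$$

Apply Lemma 5.3 to $\psi_T(\eta_{it})\psi_T(\eta_{jt})$ and let $T\to\infty$, as in step (iii) of Section 5.2. This gives $\langle\eta^2\rangle=1+o_{\mathbb P}(1)$ and, uniformly over $\mathcal R$,
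$$\frac1{nd}\sum_t\eta_t'P^\circ\eta_t=1+o_{\mathbb P}(1).$$
Now $Q_n$ is the same quadratic form evaluated at $(\pi_{it}\eta_{it})$, and
$$(\pi_{it}-1)^2\eta_{it}^2\le T^2(\pi_{it}-1)^2+C\varepsilon_{it}^2\mathbf 1\{|\eta_{it}|>T\}.$$
The triangle inequality therefore gives, uniformly on $\Delta$,
$$Q_n^{1/2}\ge1-CT\mathcal K_n^{1/2}-Z_T-o_{\mathbb P}(1),$$
where $Z_T$ does not depend on $\vartheta$ and $\mathbb EZ_T^2\le CT^{-\gamma}$. We also have
$$\mathcal L_n-\mathcal L_n^0=\mathcal K_n+Q_n-\bar Q_n+1-\langle\eta^2\rangle.$$

Choose $T$ large and then $c_3>0$ small. For large $n$, with probability at least $1-c_2/2$, every parameter with $\mathcal K_n\le c_3$ then satisfies $\mathcal L_n\ge\mathcal L_n^0-c_2/2$. Combined with (5.17), this gives $\liminf_n\mathbb P\{\mathcal K_n(\hat\vartheta_n)>c_3\}\ge c_2/2$. $\square$

### 5.5. Proof of Theorem 3.3

**(i) Isolated extremes.** Fix a large integer $T$. For $1\le s<n$, consider
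$$\Omega_{js}=\{h_{0,js}>n,\quad\eta_{js}^2>T,\quad\eta_{j,s+k}^2\le1/T\ \text{ for }1\le k\le T\}.$$
This event has probability at least $c_Tn^{-\kappa}$, and on it $\varepsilon_{js}^2>Tn$.

For $t<s$, independence of $\eta_{js}$ from the past gives
$$\mathbb E[\varepsilon_{jt}^2\mathbf 1\{h_{0,js}>n\}]\,\mathbb P(\eta_{js}^2>1)\le\mathbb E[\varepsilon_{jt}^2\mathbf 1\{\varepsilon_{js}^2>n\}].$$
By (5.7) and the lower tail bound for $h_{0,js}$, it follows that $\mathbb E[\varepsilon_{jt}^2\mid\Omega_{js}]\le C(1+n\rho^{s-t})$, with $C$ independent of $T$.

Given $\mathcal F_s$ and $\Omega_{js}$, the later innovations of series $j$ remain independent. Their second moments are at most $1/T$ for $T$ steps, and equal to one afterwards. Since $h_{0,j,s+1}\le\omega_0+\varepsilon_{js}^2$, the conditional mean of $h_{0,j,s+k}$ is at most $C+(\alpha_0+\beta_0)^{k-1}\varepsilon_{js}^2$. Summing over past and future dates,
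$$\mathbb E\Big[\sum_{1\le t\le n,\ t\ne s}\frac{\varepsilon_{jt}^2}{\varepsilon_{js}^2}\ \Big|\ \Omega_{js}\Big]\le\frac CT+C(\alpha_0+\beta_0)^T\le\frac CT.\tag{5.18}$$

Let $j(s)$ be the first index for which $\Omega_{js}$ occurs. As $d/n^\kappa\to\infty$, the probability that $j(s)$ exists tends to one, uniformly in $s$. The series are independent, so given $j(s)=j$, series $j$ has its conditional law given $\Omega_{js}$.

**(ii) Interpolation.** Put $h_{it}^\circ=\max(\varepsilon_{it}^2,\omega_*)$ and $y_{it}=\min(h_{it}^\circ-\omega_*,\sqrt T)$. Define $\vartheta^\dagger$ by $\omega_i=\omega_*$ and
$$(A_1^\pm)_{ij}=\sum_{s:\,j(s)=j}y_{i,s+1}/\varepsilon_{js}^2,$$
all other coefficient matrices being zero. The row sums are at most $T^{-1/2}$, so $\vartheta^\dagger\in\Delta$ for large $T$.

The term attached to $s$ contributes $y_{i,s+1}$ to the fitted variance at date $s+1$. By (5.18), its total contribution at the other dates has mean at most $CT^{-1/2}$. Therefore
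$$\mathbb E\langle|\tilde h(\vartheta^\dagger)-h^\circ|\rangle\le CT^{-1/2}+\mathbb E(h_{11}^\circ-\omega_*-\sqrt T)^++o(1).$$
For every $h\ge\omega_*$, treating the cases $\varepsilon^2\ge\omega_*$ and $\varepsilon^2<\omega_*$ separately, one checks that
$$\varphi(h^\circ/h)\le\Big(\frac{\varepsilon^2}h+\log h\Big)-\Big(\frac{\varepsilon^2}{h^\circ}+\log h^\circ\Big)\le\frac{2|h-h^\circ|}{\omega_*}.$$
Apply the left inequality to $\hat\vartheta_n$ and the right one to $\vartheta^\dagger$. Letting $n\to\infty$ and then $T\to\infty$ proves (3.3).

**(iii) Forecasts.** Suppose that $\log d=o(\sqrt n)$, and choose $U_n$ as in Theorem 3.5. The bound (5.13) still holds, so the equations with $m_i(\hat\vartheta_n)>m$ form a fraction $O_{\mathbb P}(1)/\log m$ of all equations. Under (F) there are none when $m$ is large, and we set $\hat\vartheta_n^m=\hat\vartheta_n$.

Take $\psi(y)=(1-y^2/\omega_*)^+$ and $\phi(y)=\min(1,y-\log\omega_*)$. Whenever $\psi(\varepsilon_{it})\ne0$, we have $h_{it}^\circ=\omega_*$. Since $\min(1,|\log y|)\le C\varphi(y)^{1/2}$, (3.3) implies
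$$\langle\psi(\varepsilon)^2\phi(\log\tilde h(\hat\vartheta_n))\rangle=o_{\mathbb P}(1).$$
Capping the regressors can only decrease this nonnegative quantity. Applying the capped version of (5.9) at $\hat\vartheta_n^m$ gives
$$\frac1d\sum_{i:\,m_i\le m}\mathbb E[\psi(\varepsilon_{it})^2\phi(\log h_{it}(\vartheta))]\Big|_{\vartheta=\hat\vartheta_n}=o_{\mathbb P}(1).$$
On $\{h_{0,it}\le T\}$ we have $\mathbb E[\psi(\varepsilon_{it})^2\mid\mathcal F_{t-1}]\ge c_T>0$. The left side of (3.4) is therefore at most
$$\mathbb P(h_{0,1t}>T)+O_{\mathbb P}(1)/\log m+o_{\mathbb P}(1).$$
Letting $n$, and then $m$ and $T$, tend to infinity proves (3.4).

Finally, $y\mapsto\min\{T,\varphi(e^y)\}$ is bounded and Lipschitz. By (3.4),
$$\mathcal K(\hat\vartheta_n)\ge\mathbb E\min\{T,\varphi(h_{0,1t}/\omega_*)\}-o_{\mathbb P}(1).$$
Letting $T\to\infty$ gives the stated bound. It is positive because $h_{0,1t}$ is not constant. $\square$
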